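\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Pooled Attention beyond Gaussian Keys:\\
       \large An Integral Test, Score Rank, and a Spiral}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Can a better key distribution make pooling remove value noise faster? For
$n$ Gaussian tokens, concentrated attention rows and score rank $r$, Yang
(2026) showed that the pooled risk $\E P_n$ has order $(\log n)^{-(r-1)/2}$.
We determine how far this rate can be improved over all unbounded key laws.
Let $r\ge2$ and $\kappa=\max\{2/3,(r-1)/2\}$. If the queries cover all
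directions and the scores are strong enough, then under a full or causal
mask every unbounded key law satisfies
\[
 \sum_n\frac{(\E P_n)^{1/\kappa}}{n}=\infty .
\]
No moment, density or symmetry assumption is made on the keys. Conversely,
every regular rate that passes this test is achieved by an unbounded law, at
all score strengths.

Gaussian keys are therefore optimal in rank $r\ge3$, up to a power of
$\log\log n$. In rank two they are not. Tokens on a spiral, with exactly
Gaussian norm and any prescribed number of Gaussian moments, improve the
exponent from $1/2$ to the optimal $2/3$. For hardmax the lower bound also
holds for all keys with independent atomless coordinates, bounded or not,
and Yang's threshold for a weak second score direction is optimal among
unbounded laws up to a power of $\log\log n$.
\end{abstract}

\section{Introduction}

A key that protrudes from the cloud of other keys is selected by every query
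that points roughly toward it. Its value then enters the mean output of the
layer with a large coefficient, and its noise is not averaged away. Uniform
keys on a sphere soon stop protruding. Unbounded keys cannot stop, because
their convex hull has to keep growing. The hull may, however, grow through
many small protrusions or through a few large ones, and the key distribution
decides which. We ask how little pooled noise this growth can cost.

Yang~\cite{yang} computed the cost for Gaussian tokens. Once the score
strength reaches the order $\sqrt{\log n}$, the pooled risk of a head of
score rank $r$ is $\Theta((\log n)^{-(r-1)/2})$, where uniform weights would
give $1/n$. The proof uses Gaussian tails and hypercontractivity, so it does
not say whether another law could do much better. We show that no unbounded
law can when $r\ge3$. When $r=2$ the exponent can be raised to $2/3$ and no
further. Both facts come from one integral test, which is necessary and
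sufficient for a regular rate to be achievable.

\paragraph{Organization.} This section states the test, its converse and the
rank-two example. Section~\ref{sec:more} treats bounded keys and weak score
directions. Section~\ref{sec:why} explains the two exponents, and
Section~\ref{sec:related} covers earlier work and limitations. The
appendices contain the proofs.

\paragraph{Model.}
Fix $r\ge2$. The query--key pairs $(U_i,X_i)$, $1\le i\le n$, are
independent copies of a pair $(U,X)\in\R^r\times\R^r$ with $U\ne0$ almost
surely. The query and the key of one token may be dependent, or equal. Row
$i$ gives each visible key $j$ the weight
$w_{ij}\propto\exp(H_nU_i^\top X_j)$, with deterministic strength
$H_n\in[0,\infty]$. All keys are visible under the full mask, and the keys
$j\le i$ under the causal mask. The case $H_n=\infty$ is hardmax, with ties
shared equally. The values $Z_j$ are i.i.d., centered, of unit variance and
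independent of the scores. As in~\cite{yang}, the pooled risk is the
expectation of
\begin{equation}\label{eq:risk}
 P_n=\Bigl(\frac1n\sum_{i,j}w_{ij}Z_j\Bigr)^2,\qquad\text{namely}\qquad
 \E P_n=\frac1{n^2}\sum_{i,l,j}\E[w_{ij}w_{lj}].
\end{equation}
Let $\mu$ be the uniform probability on the unit sphere of $\R^r$, and put
\[
 \kappa=\max\Bigl\{\frac23,\frac{r-1}2\Bigr\},\qquad
 b_n=\inf\{t\ge0:\Pp(\norm X>t)\le1/n\}.
\]
Thus $b_n$ is the scale of the longest key. The keys are \emph{unbounded} if
$b_n\to\infty$.

A lower bound requires queries that can find the long keys and scores that
can single them out. We use the following two conditions.
\begin{itemize}
\item[(A)] For each $\lambda>0$ there are $c,L>0$ such that, for every Borel
subset $A$ of the sphere,
\[
 \Pp\{\norm U\ge\lambda,\ \norm X\le L,\ U/\norm U\in A\}\ge c\,\mu(A).
\]
\item[(B)] For $n\ge2$ we have $H_n\ge\underline H_n$, where
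$\underline H_n\in(0,\infty]$ is nondecreasing and
\[
 \tau_n:=\sum_{t=2}^n\frac1{t\,\underline H_t}=O(b_n).
\]
\end{itemize}
Condition (A) holds for nondegenerate Gaussian queries that are independent
of the keys. It also holds in the marked head of~\cite{yang}, whose scores
$G_j^\top BG_i$ take the form $U_i^\top X_j$ after a singular value
decomposition of the rank-$r$ matrix $B$. For Gaussian keys, (B) covers the
whole concentrated regime $H_n\ge h\sqrt{2\log n}$, $h>0$, of that paper.
For an arbitrary unbounded law it holds under hardmax, and whenever
$H_n\ge(\log n)^{1+\epsilon}$ for some $\epsilon>0$.

\begin{theorem}[A lower bound for all unbounded keys]\label{thm:lower}
Suppose that the keys are unbounded and that \textup{(A)} and \textup{(B)}
hold. Then, for either mask,
\begin{equation}\label{eq:test}
 \sum_{n\ge2}\frac{(\E P_n)^{1/\kappa}}{n}=\infty .
\end{equation}
In particular, for every $\epsilon>0$,
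\[
 \E P_n\ge(\log n)^{-\kappa}(\log\log n)^{-\kappa-\epsilon}
 \qquad\text{for infinitely many }n.
\]
If also $\limsup\log b_n/\log\log n>0$, then
$\limsup\,(\log n)^\kappa\,\E P_n>0$.
\end{theorem}

The last hypothesis holds as soon as $\Pp(\norm X>t)\ge e^{-t^p}$ for some
$p<\infty$ and all large $t$. When $r\ge3$, no such law has a risk of
smaller order than the Gaussian one.

For the converse, call $\eta:(0,\infty)\to(0,\infty)$ a \emph{profile} if
$\eta$ is nonincreasing, $x^2\eta(x)$ is nondecreasing and $\eta(1)\le1$.

\begin{theorem}[The test is sharp]\label{thm:upper}
Let $\eta$ be a profile with $\int_1^\infty\eta=\infty$. There is an
unbounded key law on $\R^r$ with the following property. Whenever
$U/\norm U$ has a bounded density with respect to $\mu$,
\[
 \E P_n\le C\,\eta(\log n)^\kappa
\]
for all $n\ge3$, all $H_n\in[0,\infty]$ and both masks. The constant depends
only on $r$, $\eta$ and the bound on the density.
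\end{theorem}

Take, for instance, hardmax attention with independent Gaussian queries. The
two theorems say that, for a profile $\eta$,
\[
 \text{some unbounded key law has }\E P_n=O(\eta(\log n)^\kappa)
 \quad\Longleftrightarrow\quad\int_1^\infty\eta(x)\,dx=\infty .
\]
So $(\log n\log\log n)^{-\kappa}$ is achievable, and no additional power of
$\log\log n$ can be gained. In rank two, the Gaussian rate is beaten by a
change in the angles of the tokens alone.

\begin{theorem}[A spiral in rank two]\label{thm:spiral}
Fix an integer $M\ge1$. Let $G\sim\mathcal N(0,I_2)$, let $J$ be independent
and uniform on $\{1,\ldots,M\}$, and identify $\R^2$ with $\mathbb C$. Set
\[
 U=X=\norm G\,
 \exp\Bigl(\mathrm i\Bigl[\tfrac34\norm G^{4/3}+\frac{2\pi J}M\Bigr]\Bigr).
\]
All moments of $X$ of degree less than $M$ equal those of $G$, and
\textup{(A)} holds. For either mask, $\E P_n=O((\log n)^{-2/3})$ uniformly
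in the strength, and $\E P_n=\Theta((\log n)^{-2/3})$ under hardmax.
\end{theorem}

With $G$ in place of $X$, the same head has risk $\Theta((\log n)^{-1/2})$
in the concentrated regime~\cite{yang}. Hence the law of the norm and
finitely many moments do not determine the exponent.

\section{When the keys are bounded or a score direction is weak}
\label{sec:more}

Bounded keys face the same obstruction if their hull has to grow into a
corner. Call a point $x^\circ$ of the support of $X$ a \emph{corner} if the
cone $\{v:v^\top(X-x^\circ)\le0\text{ a.s.}\}$ has nonempty interior.

\begin{theorem}[Corners and independent coordinates]\label{thm:corner}
Use hardmax and either mask. Suppose that the key law has a corner $x^\circ$
which is not an atom, and that for some $c,\delta>0$ and all Borel $A$,
\[
 \Pp\{\norm{X-x^\circ}\ge\delta,\ U/\norm U\in A\}\ge c\,\mu(A).
\]
Then \eqref{eq:test} holds. In particular, for nondegenerate Gaussian
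queries independent of the keys, \eqref{eq:test} holds for every key law
with independent atomless coordinates.
\end{theorem}

For example, applying $\tanh$ to each coordinate of a Gaussian key leaves
the logarithmic barrier in place. Dividing the key by its norm removes the
barrier, by the first part of the next result. The second part shows that
the lower bound of Theorem~\ref{thm:lower} cannot hold at every large $n$.

\begin{proposition}[Spheres and shells]\label{prop:shells}
Suppose that $U/\norm U$ has a bounded density. The following bounds hold
for both masks, uniformly in the strength.
\begin{enumerate}
\item If $X$ is uniform on the unit sphere, then $\E P_n=O(n^{-1}\log^2n)$.
\item There is a key law with $b_n\sim\sqrt{2\log n}$ such that
$\E P_n=O(e^{-\sqrt{\log n}/2})$ along a subsequence.
\end{enumerate}
\end{proposition}

Yang also lets the score matrix $B_n$ vary, with singular values
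$1=\sigma_{1,n}\ge\cdots\ge\sigma_{r,n}\ge0$. For Gaussian tokens and
hardmax, the risk vanishes exactly when $\sigma_{2,n}^2\log n\to\infty$,
whatever the singular vectors are~\cite{yang}. No unbounded law gives this
guarantee for much weaker second directions.

\begin{theorem}[A weak second direction]\label{thm:weak}
Let the keys be unbounded, and use hardmax with queries $U_i=B_nG_i$, where
the $G_i\sim\mathcal N(0,I_r)$ are independent of each other and of the
keys. Prescribe the singular values so that $\sigma_{2,n}$ is nonincreasing
and $\sum_n\sigma_{2,n}^2/n<\infty$. Then there is a deterministic choice of
singular vectors for which $\limsup\E P_n\ge c_r>0$ under both masks.
\end{theorem}

This applies to $\sigma_{2,n}^2=(\log n)^{-1}(\log\log n)^{-1-\epsilon}$ for
large $n$.

\section{Why rank two is different}\label{sec:why}

This section is informal. Suppose that the hull of the keys is roughly a
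ball, and that its radius grows by a factor $1+\eta$ when the context
doubles. A new key that wins a cap of query directions of angular radius
$\theta$ protrudes by about $\theta^2$ times the radius. If such keys win a
fraction $p$ of all directions, then
\[
 \eta\approx p\,\theta^2,\qquad
 \E P_n\approx p\,\theta^{r-1}\approx\eta\,\theta^{r-3}.
\]
For $r\ge3$ nothing is gained by enlarging $\theta$. It is best to grow
everywhere at once, with $p=1$ and risk $\eta^{(r-1)/2}$, as Gaussian keys
do. For $r=2$ it is best to make $\theta$ large. A single key has
$p\approx\theta$, which gives $\theta\approx\eta^{1/3}$ and risk
$\eta^{2/3}$. The radius is unbounded when the increments $\eta$ have an
infinite sum over the doublings, and this is the test \eqref{eq:test}.

\paragraph{Upper bound.} The spiral has one growing tip on each arm. Behind
the tip the keys become exponentially dense along the curve, so queries that
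point there rarely agree. As the context grows, the tip travels around the
hull and lays down the next layer.

\paragraph{Lower bound.} An arbitrary hull need not resemble a ball. We
replace the relation between protrusion and cap size by a Dirichlet energy
inequality for increasing sequences of convex functions. It bounds growth by
the $(r+1)/(r-1)$ powers of the cap measures, whereas the risk controls their
squares. In rank two this leaves a cube, which rare large caps could
dominate in expectation. We avoid them by drawing a fresh context at each
dyadic length and selecting one outcome in which no step is unusually
costly.

\section{Related work and scope}\label{sec:related}

The closest work is that of Yang~\cite{yang}, from which we take the pooled
risk, its expression \eqref{eq:risk} through pairs of rows, and the Gaussian
benchmarks. That paper answers the Gaussian case of a question of Bohbot et
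al.~\cite{bohbot}, who bound pooled errors of sub-Gaussian tokens at fixed
strength. Bruno et al.~\cite{bruno} find the limiting weights of one row for
keys on a sphere, and Hayase and Karakida~\cite{hayase} relate the critical
strength of a row to its score gaps. Agreement between maximizers is studied
as extremal concurrence by Dombry et al.~\cite{concurrence}.

For full hardmax attention, atomless keys and independent isotropic queries,
$\E P_n=n^{-1}+(1-n^{-1})\E\sum_v\gamma_v^2$, where the $\gamma_v$ are the
normalized external angles at the vertices of the hull of the keys.
Theorems~\ref{thm:lower} and~\ref{thm:upper} are therefore also results on
random polytopes. The usual lower bound for such a sum, and the one used
in~\cite{yang}, counts extreme points and applies the Cauchy--Schwarz
inequality. Counting gives no logarithmic bound for general unbounded laws,
since a mixture of a sphere and a ray has linearly many vertices. For
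independent atomless coordinates, the $O((\log n)^{r-1})$ bound on the
expected number of maxima~\cite{bkst,devroye} gives the exponent $r-1$,
which Theorem~\ref{thm:corner} lowers to $\kappa$ along a subsequence. We
know of no earlier bound like \eqref{eq:test}.

Hulls of rotationally invariant samples, which we use for $r\ge3$, were
analyzed by Carnal~\cite{carnal} and Dwyer~\cite{dwyer}. Concentric shells
are a known source of oscillation in $n$; see B\'ar\'any et al.~\cite{wet}.
The energy inequality in Lemma~\ref{lem:energy} is the classical one behind
Dirichlet's principle and obstacle problems. Lemma~\ref{lem:chain} is a form
of the Lov\'asz local lemma for a path~\cite{lll,shearer}. Growth by a
traveling step is familiar from the theory of crystals~\cite{bcf}.

\paragraph{Scope.} We treat one head in fixed rank, with i.i.d.\ tokens and
independent values, and we bound the risk in expectation. The key law does
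not depend on $n$. Theorems~\ref{thm:corner} and~\ref{thm:weak} are proved
for hardmax only. We do not know whether keys with two independent atomless
coordinates can attain the exponent $2/3$.

\appendix
\section{Two general estimates}

From now on $m=r-1$, and $|A|$ is the $m$-dimensional measure of a set $A$.

\begin{lemma}[Raising a convex function]\label{lem:energy}
Let $f_0\le f_1\le\cdots\le f_T$ be convex functions on $D=[-1,1]^m$ that
coincide on $\{\norm s_\infty\ge1/2\}$, with $f_0$ Lipschitz. Put
$\Omega_t=\{f_t>f_{t-1}\}$. For every $I\subset\{1,\ldots,T\}$,
\[
 \Bigl(\sum_{t\in I}\int_D(f_t-f_{t-1})\Bigr)^2
 \le C_m\Bigl(\int_D\norm{\nabla f_0}^2\Bigr)
        \sum_{t\in I}|\Omega_t|^{1+2/m}.
\]
\end{lemma}
\begin{proof}
The increment $g_t=f_t-f_{t-1}$ is nonnegative and Lipschitz, with compact
support in the interior of $D$. The distributional Laplacian of the convex
function $f_t$ is nonnegative, so $\int\nabla f_t^\top\nabla g_t\le0$.
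Expanding the square of $\nabla f_{t-1}=\nabla f_t-\nabla g_t$ gives
\[
 \int\norm{\nabla f_{t-1}}^2\ge
 \int\norm{\nabla f_t}^2+\int\norm{\nabla g_t}^2,
 \qquad\text{hence}\qquad
 \sum_t\int\norm{\nabla g_t}^2\le\int\norm{\nabla f_0}^2 .
\]
The Poincar\'e inequality~\cite[Section~7.8]{gt} states that
$\norm g_2\le C_m|\Omega|^{1/m}\norm{\nabla g}_2$ for a bounded open set
$\Omega\subset\R^m$ and $g\in W^{1,2}_0(\Omega)$. Thus
$\int g_t\le C_m|\Omega_t|^{1/2+1/m}\norm{\nabla g_t}_2$. Sum over $t\in I$
and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Selection along a chain]\label{lem:chain}
Let $S_{k_0},\ldots,S_{k_1}$ be independent. For $k_0\le k<k_1$, let
$\mathcal B_k$ be a measurable set with
$\Pp\{(S_k,S_{k+1})\in\mathcal B_k\}\le1/4$. If
$\Pp(S_{k_0}\in\mathcal E_0)\ge1/2$ and $\Pp(S_{k_1}\in\mathcal E_1)>1/2$,
then there are points $s_{k_0},\ldots,s_{k_1}$ with
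$s_{k_0}\in\mathcal E_0$, $s_{k_1}\in\mathcal E_1$ and
$(s_k,s_{k+1})\notin\mathcal B_k$ for all $k$.
\end{lemma}
\begin{proof}
Set $\mathcal G_{k_0}=\mathcal E_0$ and
\[
 \mathcal G_{k+1}=\bigl\{s:\Pp\{S_k\in\mathcal G_k,\
                  (S_k,s)\notin\mathcal B_k\}>0\bigr\}.
\]
By Fubini's theorem these sets are measurable and
$\Pp(S_k\in\mathcal G_k)\Pp(S_{k+1}\notin\mathcal G_{k+1})\le1/4$.
Inductively, $\Pp(S_k\in\mathcal G_k)\ge1/2$ for all $k$. Choose
$s_{k_1}\in\mathcal G_{k_1}\cap\mathcal E_1$, and then choose predecessors
one at a time.
\end{proof}

\section{Proofs of the lower bounds}

\subsection{From the risk to fixed lists of keys}\label{sec:lists}

Let $\mathcal D$ be a union of facets of $[-1,1]^r$, and write
$\bar U=U/\norm U_\infty$. Suppose that we are given $\lambda,c_0>0$,
$\beta\in\R$ and a Borel set of \emph{admissible} query--key pairs such that
\begin{itemize}
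\item[(i)] $\Pp\{(U,X)\text{ is admissible},\ \bar U\in A\}\ge c_0|A|$ for
all Borel $A\subset\mathcal D$;
\item[(ii)] each admissible pair has $v^\top X\le\beta$ for all
$v\in\mathcal D$, and $\norm U_\infty\ge\lambda$.
\end{itemize}
For hardmax we take $\underline H_n=\infty$ and omit the requirement
$\norm U_\infty\ge\lambda$. For $k\ge2$ put
\[
 \mathcal R_k=\min_{2^{k-1}<n\le2^k}\E P_n,\qquad
 h_k=\lambda\underline H_{2^{k-1}} .
\]
Let $S_k$ be a list of $2^k$ i.i.d.\ keys, independently for each $k$. We
regard the keys as taking values in the support of $X$. Define
\begin{align*}
 F_k(v)&=h_k^{-1}\log\sum_{x\in S_k}e^{h_kv^\top x},\\
 A_k(x)&=\{v\in\mathcal D:v^\top x>\max(F_k(v),\beta)\},\\
 W_k(v)&=\sum_{x\in S_{k+1}}\min\{1,e^{h_k(v^\top x-F_k(v))}\}.
\end{align*}
If $h_k=\infty$, then $F_k$ is the largest score, and the summand of $W_k$
is the indicator of $v^\top x>F_k(v)$. Each $F_k$ is convex, and
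\begin{equation}\label{eq:soft}
 F_{k+1}(v)\le\max\Bigl\{F_k(v),\max_{x\in S_{k+1}}v^\top x\Bigr\}
              +\frac{W_k(v)}{h_k}.
\end{equation}
This is trivial if $h_k=\infty$. Otherwise let $y$ be the maximum on the
right, so that $\sum_{x\in S_{k+1}}e^{h_k(v^\top x-y)}\le W_k(v)$. Now use
$\log W_k\le W_k$, $h_{k+1}\ge h_k$, and the fact that
$h^{-1}\log\sum_xe^{hv^\top x}$ is nonincreasing in $h$.

\begin{lemma}[Lists with no costly step]\label{lem:lists}
Let $4\le k_0<k_1$, and let $\mathcal E_0,\mathcal E_1$ be as in
Lemma~\ref{lem:chain}. There is a realization of the lists with
$S_{k_0}\in\mathcal E_0$ and $S_{k_1}\in\mathcal E_1$ such that, for
$k_0\le k<k_1$,
\[
 \int_{\mathcal D}W_k\le32|\mathcal D|,\qquad
 \sum_{x\in S_{k+1}}|A_k(x)|^{1+2/m}\le C\,\mathcal R_k^{1/\kappa}.
\]
The constant depends only on $r$ and $c_0$.
\end{lemma}
\begin{proof}
\emph{First moment.} Put $t=e^{h_k(v^\top x-F_k(v))}$ for $x\in S_{k+1}$.
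Then $\min(1,t)\le2t/(1+t)$, and $t/(1+t)$ is the softmax weight of one of
$2^k+1$ exchangeable keys. Hence $\E W_k(v)\le4$. Exchangeability gives the
same bound when $h_k=\infty$.

\emph{Second moment.} Take $2^{k-1}<n\le2^k$ and distinct indices with
$j\le n/2<i,l$. Rows $i$ and $l$ see key $j$ under either mask. Add fresh
keys to the $n-3$ keys with indices outside $\{i,l,j\}$ to form a copy of
$S_k$, independent of these three tokens. Suppose that token $i$ is
admissible, that token $l$ is admissible, and that
$\bar U_i,\bar U_l\in A_k(X_j)$. Row $i$ has scores $h\,\bar U_i^\top x$
with $h=H_n\norm{U_i}_\infty\ge h_k$. By the monotonicity in $h$ noted
above, key $j$ outweighs the whole list $S_k$ in that row. By (ii) it also
outweighs each of $X_i$ and $X_l$. Thus $w_{ij}\ge1/4$, and likewise
$w_{lj}\ge1/4$. Conditioning on $S_k$ and $X_j$ and using (i) twice, we get
\[
 \E[w_{ij}w_{lj}]\ge\frac{c_0^2}{16}\,\E|A_k(X_j)|^2 .
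\]
There are at least $cn^3$ such triples in \eqref{eq:risk}. Minimizing over
$n$ yields
\[
 \E\sum_{x\in S_{k+1}}|A_k(x)|^2\le C'\mathcal R_k .
\]

\emph{Selection.} Call $(S_k,S_{k+1})$ bad if
$\int_{\mathcal D}W_k>32|\mathcal D|$ or
$\sum_x|A_k(x)|^2>8C'\mathcal R_k$. By Markov's inequality this has
probability at most $1/4$, so Lemma~\ref{lem:chain} gives lists with no bad
pair. For these lists we also have
$\sum_x|A_k(x)|\le\int_{\mathcal D}W_k\le32|\mathcal D|$. If $m\ge2$, then
$1/\kappa=2/m$, and H\"older's inequality gives
\[
 \sum_x|A_k(x)|^{1+2/m}\le
 \Bigl(\sum_x|A_k(x)|\Bigr)^{1-2/m}\Bigl(\sum_x|A_k(x)|^2\Bigr)^{2/m}.
\]
If $m=1$, then $1/\kappa=3/2$, and we use
$\sum_x|A_k(x)|^3\le(\sum_x|A_k(x)|^2)^{3/2}$.
\end{proof}

\subsection{Unbounded keys}\label{sec:unbounded}

We show that there are $c,L>0$ such that, for all large $k_0$ and all
$k_1>k_0$,
\begin{equation}\label{eq:scale}
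 b_{2^{k_1}}\ge4r\max\{b_{2^{k_0+1}},L\}
 \quad\Longrightarrow\quad
 \sum_{k=k_0}^{k_1-1}\mathcal R_k^{1/\kappa}\ge c .
\end{equation}

\paragraph{Constants.}
Let $\mathcal D$ be the whole boundary of the cube. By (B), there is $C_0>0$
with $\tau_n\le C_0b_n$ for large $n$. Set
\[
 c_1=\frac{(10r)^{-m}}8,\qquad
 \epsilon=\min\Bigl\{\frac14,\frac{c_1}{32|\mathcal D|}\Bigr\},\qquad
 \lambda=\frac{2C_0\sqrt r}{\epsilon}.
\]
Take $L$ from (A) at the level $\sqrt r\lambda$, and call a pair admissible
if $\norm U\ge\sqrt r\lambda$ and $\norm X\le L$. Radial projection from
$\mathcal D$ to the sphere is bi-Lipschitz, so (i) and (ii) hold with
$\beta=\sqrt rL$.

\paragraph{The lists.}
Let $\mathcal E_0$ require that all keys of $S_{k_0}$ have norm at most
$b_{2^{k_0+1}}$. By a union bound it has probability at least $1/2$. Let
$\mathcal E_1$ require that some key of $S_{k_1}$ has norm at least
$b_{2^{k_1}}$. Since $\Pp(\norm X\ge b_n)\ge1/n$, it has probability at
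least $1-1/e$. Fix the lists given by Lemma~\ref{lem:lists}.

Let $\rho$ be the largest sup norm of a key in these lists, attained at
$x^*$. Then $\rho\ge b_{2^{k_1}}/\sqrt r$. Choose a signed coordinate vector
$e$ with $e^\top x^*=\rho$, and work on the facet
$D=\{e+s:s\perp e,\ \norm s_\infty\le1\}$. On $D$ every key in the lists has
score at most $r\rho$. By the hypothesis of \eqref{eq:scale}, the keys of
$S_{k_0}$ have score at most $\rho/4$, and $\beta\le\rho/4$. In particular
$x^*\notin S_{k_0}$.

The terms $2^{k-2}<t\le2^{k-1}$ of $\tau_n$ add up to at least
$\lambda/(2h_k)$. Therefore
\begin{equation}\label{eq:budget}
 \sum_{k=2}^{k_1}\frac1{h_k}\le\frac{2\tau_{2^{k_1}}}\lambda\le\epsilon\rho .
\end{equation}
For $4\le k\le k_1$, the function $F_k$ exceeds the largest score of $S_k$
by at most $k\log2/h_k\le(k-1)/h_k\le\epsilon\rho$, because $h_k$ is
nondecreasing. So on $D$ we have $F_{k_0}\le\rho/2$, and $F_k\le2r\rho$ for
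$k_0\le k\le k_1$.

\paragraph{Raising a barrier.}
Start from $f_0(e+s)=\rho/2+4r\rho\norm s_\infty$. For
$k=k_0,\ldots,k_1-1$ in turn, take the maximum of the current function with
the linear functions $v^\top x$, $x\in S_{k+1}$, one at a time, and then
with $F_{k+1}$. All inserted functions are at most $2r\rho$. The resulting
sequence therefore equals $f_0$ where $\norm s_\infty\ge1/2$, and
Lemma~\ref{lem:energy} applies to it.

The final function is at least $(e+s)^\top x^*\ge\rho-r\rho\norm s_\infty$.
It exceeds $f_0$ by at least $\rho/4$ where $\norm s_\infty\le1/(20r)$, so
the integral rises by at least $2c_1\rho$ in total. When stage $k$ begins,
the current function is at least $\max(F_k,\beta)$. Hence the linear step
for $x$ changes it only on $A_k(x)$. By \eqref{eq:soft}, the step for
$F_{k+1}$ raises it by at most $W_k/h_k$. By \eqref{eq:budget}, the steps of
the second kind together add at most
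$32|\mathcal D|\epsilon\rho\le c_1\rho$ to the integral. The linear steps
thus add at least $c_1\rho$. Since
$\int_D\norm{\nabla f_0}^2=2^m(4r\rho)^2$, Lemmas~\ref{lem:energy}
and~\ref{lem:lists} give
\[
 c_1^2\rho^2\le C\rho^2\sum_{k=k_0}^{k_1-1}\mathcal R_k^{1/\kappa},
\]
which is \eqref{eq:scale}.

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Since $b_n\to\infty$, every $k_0$ has a $k_1$ that satisfies the hypothesis
of \eqref{eq:scale}. The tails of $\sum_k\mathcal R_k^{1/\kappa}$ do not
tend to zero, so this series diverges. The terms $2^{k-1}<n\le2^k$ of
\eqref{eq:test} add up to at least $\mathcal R_k^{1/\kappa}/2$, which proves
\eqref{eq:test}. The second assertion follows because
$\sum_n[n\log n(\log\log n)^{1+\epsilon/\kappa}]^{-1}$ converges for every
$\epsilon>0$.

Finally, suppose that $\E P_n=o((\log n)^{-\kappa})$, so that
$\mathcal R_k^{1/\kappa}=o(1/k)$. Fix an integer $K\ge2$ and take $k_0=k-1$,
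$k_1=Kk$. The sum in \eqref{eq:scale} tends to zero, so
$b_{2^{Kk}}<4r\,b_{2^k}$ for all large $k$. Iteration and monotonicity give
$b_n=O((\log n)^{\log(4r)/\log K})$. As $K$ is arbitrary,
$\log b_n/\log\log n\to0$. This proves the last assertion.\qed

\subsection{Keys with a corner}

We prove Theorem~\ref{thm:corner}. The weights do not change if we translate
the keys, or replace $(U,X)$ by $(T^{-\top}U,TX)$ with $T$ invertible. The
hypotheses are preserved with new constants. We may thus assume that
$x^\circ=0$ and that its cone contains all $e+s$ with $s\perp e$ and
$\norm s_\infty\le2$, where $e$ is the first coordinate vector. Put
$t(x)=-x_1$. On the support of $X$ we then have
$2\sum_{j\ge2}|x_j|\le t(x)$. So $t(x)$ is comparable to $\norm x$, and on
the facet $\mathcal D=D=\{e+s:s\perp e,\ \norm s_\infty\le1\}$,
\[
 -\tfrac32t(x)\le v^\top x\le-\tfrac12t(x).
\]

Call a pair admissible if $\norm X\ge\delta$, and fix $k_0\ge4$. Since the
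corner is not an atom, there is $\rho>0$ such that all admissible keys have
$t\ge2\rho$ and, with probability at least $1/2$, so do all keys of
$S_{k_0}$. Conditions (i) and (ii) hold with $\beta=-\rho$, and $c_0$ does
not depend on $k_0$ or $\rho$. Since the corner lies in the support, there
is $k_1>k_0$ such that $S_{k_1}$ contains a key with $t\le\rho/3$ with
probability greater than $1/2$. Apply Lemma~\ref{lem:lists} with these two
events.

Start from $f_0(e+s)=-\rho+2\rho\norm s_\infty$, which is at least
$\max(F_{k_0},\beta)$, and insert the linear functions of
$S_{k_0+1},\ldots,S_{k_1}$ in order. Under hardmax $F_k$ is the maximum of
the linear functions of $S_k$, so a key $x\in S_{k+1}$ changes the current
function only on $A_k(x)$. All scores are nonpositive, so nothing changes
where $\norm s_\infty\ge1/2$. The final function is at least $-\rho/2$, and
hence exceeds $f_0$ by at least $\rho/4$ where $\norm s_\infty\le1/8$.
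Lemma~\ref{lem:energy} now gives
$\sum_{k_0\le k<k_1}\mathcal R_k^{1/\kappa}\ge c$ with $c$ independent of
$k_0$, and \eqref{eq:test} follows as before.

A law with independent atomless coordinates is either unbounded, so that
Theorem~\ref{thm:lower} applies, or bounded. In the bounded case the vector
of the upper endpoints of the marginal supports is a corner and is not an
atom.\qed

\subsection{A weak second direction}

We prove Theorem~\ref{thm:weak}. Let $q_k$ be the least $t\ge0$ such that
$\Pp(u^\top X>t)\le2^{-k}$ for all unit vectors $u$. Then $q_k\to\infty$.
Write $\epsilon_k=\sigma_{2,2^k}$. By Cauchy condensation,
$\prod_k(1+\epsilon_k^2)<\infty$. Hence there are infinitely many $k\ge2$
with
\[
 q_{k+1}>t_k:=q_k\sqrt{1+\epsilon_k^2}.
\]
For such a $k$ put $n=2^k$. Some unit vector $u$ has
$\Pp(u^\top X>t_k)>1/(2n)$; take it as the leading left singular vector of
$B_n$.

Let $g_1,\ldots,g_r$ be the coordinates of $G_i$ in the right singular
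basis. On the event $g_1>\norm{(g_2,\ldots,g_r)}$, the query is a positive
multiple of $u+y$, where $y\perp u$, $\norm y\le\epsilon_k$ and the
conditional law of $y$ is symmetric. Take distinct $j\le n/2<i,l$, and
condition on $X_j=x$ with $u^\top x>t_k$. With probability at least $c_r$,
both queries satisfy this event and have $y^\top x\ge0$. In both rows we
then have $(u+y)^\top x>q_k\norm{u+y}$. With conditional probability at
least $(1-2/n)^{n-1}\ge c$, no other key has projection above $q_k$ on
either query direction, and both rows select key $j$. So
$\E[w_{ij}w_{lj}]\ge c_r'/n$. Summing over the triples in \eqref{eq:risk}
completes the proof.\qed

\section{Proofs of the upper bounds}

\subsection{A bound for every strength}

For a unit vector $u$ and $y\in\R^r$ define
\[
 T_u(y)=\Pp\{u^\top X\ge u^\top y\},\qquad
 \psi_n(y)=\int\frac{d\mu(u)}{1+nT_u(y)} .
\]

\begin{lemma}[Weights and ranks]\label{lem:rank}
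If $U/\norm U$ has density at most $K$, then for both masks and every
$H_n\in[0,\infty]$,
\[
 \E P_n\le\frac3n+CK^2n\,\E\psi_n(X)^2 .
\]
\end{lemma}
\begin{proof}
Because rows sum to one, the terms of \eqref{eq:risk} with $i=l$, with
$j=i$, and with $j=l$ contribute at most $1/n$ each. Let $i,l,j$ be
distinct, with $j$ visible in both rows, and condition on these three
tokens. Let $n_i$ be the number of keys visible in row $i$. Let $N$ count
those with index outside $\{i,l,j\}$ whose score is at least that of key
$j$. At every strength, $w_{ij}\le1/(1+N)$. The variable $N$ is binomial
with success probability $T=T_{U_i/\norm{U_i}}(X_j)$ and with $n'$ trials,
where $n'+1\ge n_i/3$. The binomial theorem gives
\[
 \E\frac1{(N+1)(N+2)}\le\frac1{(n'+1)(n'+2)T^2}.
\]
Together with $w_{ij}\le1$, this bounds the conditional $L^2$ norm of
$w_{ij}$ by
\[
 \frac C{1+n_iT}\le\frac n{n_i}\cdot\frac C{1+nT}.
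\]
The same holds in row $l$. Apply the Cauchy--Schwarz inequality and
integrate over the two independent queries to obtain
\[
 \E[w_{ij}w_{lj}]\le CK^2\frac{n^2}{n_in_l}\,\E\psi_n(X)^2 .
\]
There are at most $\min(n_i,n_l)$ choices of $j$, and
$\sum_{i,l}1/\max(n_i,n_l)\le2n$ for either mask.
\end{proof}

\subsection{The two constructions}

Let $\eta$ be as in Theorem~\ref{thm:upper}. We use three consequences of
the definition of a profile. On $[x/2,2x]$, $\eta$ is within a factor four
of $\eta(x)$. For $x\ge1$, $\eta(1)x^{-2}\le\eta(x)\le1$. Finally, $\eta$ is
locally Lipschitz, with $|\eta'(x)|\le2\eta(x)/x$ almost everywhere. Put
\[
 R(x)=\sqrt2\exp\int_1^x\eta,\qquad \phi(x)=\int_0^x\eta^{1/3}.
\]
Both functions are finite and increase strictly to infinity. Let $\xi$ be
exponential with mean one, let $\Theta\sim\mu$, and let $J$ be uniform on
$\{1,\ldots,M\}$ for a fixed $M\ge1$, all independent. The key is
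\[
 X=R(\xi)\,\Theta\quad(r\ge3),\qquad
 X=R(\xi)\,e^{\mathrm i(\phi(\xi)+2\pi J/M)}\quad(r=2).
\]
Set $a=g=\eta^{m/2}$ if $r\ge3$, and $a=1$, $g=\eta^{1/3}$ if $r=2$. In both
cases $g^2/a=\eta^\kappa$. We claim that there is $x_0\ge2$ such that,
whenever $\xi=x\ge x_0$,
\begin{equation}\label{eq:negative}
 \int T_u(X)^{-\alpha}\,d\mu(u)\le C\,g(x)\,\bigl(a(x)e^{-x}\bigr)^{-\alpha},
 \qquad\alpha\in\{\tfrac14,\tfrac34\}.
\end{equation}
Constants may depend on $r$, $\eta$ and $M$.

\paragraph{Rank at least three.}
Abbreviate $\eta=\eta(x)$. Let $\theta\in[0,\pi]$ be the angle between $u$
and $X$, and put $y=\min\{\theta^2/(8\eta),x/2\}$. Since
$\cos\theta\le e^{-\theta^2/2}$,
\[
 u^\top X\le R(x)e^{-4\eta y}\le R(x-y).
\]
A fresh key with $\xi'\ge x-y+1$ and with angle at most $\sqrt\eta/2$ from
$u$ has score at least $R(x-y)e^{\eta/4}(1-\eta/8)\ge R(x-y)$. Hence
$T_u(X)\ge c\,\eta^{m/2}e^{-x+y}$. The density of $\theta$ is at most
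$C\theta^{m-1}$, so
\[
 \int e^{-\alpha y}\,d\mu\le C\eta^{m/2}+e^{-\alpha x/2}\le C'\eta^{m/2}.
\]
This proves \eqref{eq:negative}.

\paragraph{Rank two.}
Put $\omega=\eta(x)^{1/3}\le1$. We count only fresh keys on the same arm as
$X$, and describe them by their angular lag $s$ behind $X$. Define $x_s$ by
$\phi(x_s)=\phi(x)-s$. Since $x\omega\ge cx^{1/3}$, we can choose $x_0$ so
that $x_s\in[x/2,2x]$ for $|s|\le8$. On this range $-dx_s/ds$ is comparable
to $1/\omega$. The lag of a fresh key on this arm has density
$M^{-1}e^{-x_s}|dx_s/ds|$, which is at least
\begin{equation}\label{eq:lag}
 c\,\omega^{-1}e^{-x+cs/\omega}\quad(0\le s\le8),\qquad
 c\,\omega^{-1}e^{-x}\quad(|s|\le\omega).
\end{equation}
Let $u$ lag behind $X$ by the angle $\theta\in(-\pi,\pi]$. The key with lag
$s$ has score $R(x)f(s)$, where
\[
 f(s)=\frac{R(x_s)}{R(x)}\cos(s-\theta),\qquad
 \frac d{ds}\log R(x_s)=-\eta(x_s)^{2/3}.
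\]
For $|s|\le8$ the last expression is $O(\omega^2)$, and its derivative in
$s$ is $O(\omega/x)$ almost everywhere. In particular $f'$ is Lipschitz,
uniformly in $x$ and $\theta$.

Suppose first that $|\theta|\ge C_1\omega$. Take $s_*\in[0,2\pi)$ congruent
to $\theta$ modulo $2\pi$, so that $s_*\ge|\theta|$. If $C_1$ is a large
enough constant, then for $s\in[s_*,s_*+\omega]$,
\[
 f(s)\ge e^{-C\omega^2}\cos\omega\ge1-C'\omega^2
     \ge1-2\theta^2/\pi^2\ge\cos\theta=f(0).
\]
By \eqref{eq:lag}, $T_u(X)\ge c\,e^{-x+c|\theta|/\omega}$. These angles
contribute at most $C\omega e^{\alpha x}$ to \eqref{eq:negative}.

For the remaining angles put $\theta_0=\arctan\omega^2$. Then
\[
 |f'(0)|=|\sin\theta-\omega^2\cos\theta|\ge|\sin(\theta-\theta_0)|.
\]
As $f'$ is Lipschitz, $f\ge f(0)$ on an interval with endpoint zero and
length $c\min\{\omega,|f'(0)|\}$. Thus \eqref{eq:lag} gives
\[
 T_u(X)\ge c\,e^{-x}\min\{1,|\sin(\theta-\theta_0)|/\omega\}.
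\]
Since $\alpha<1$, the angles $|\theta|<C_1\omega$ also contribute at most
$C\omega e^{\alpha x}$. This proves \eqref{eq:negative}.

\paragraph{Proof of Theorem~\ref{thm:upper}.}
The halfspaces $\{y:u^\top y\ge R(x_0)\}$ have probability bounded below
uniformly in $u$. For the spiral, this is seen by considering one full turn
beyond $x_0+1$. Hence $\psi_n(X)\le C/n$ when $\xi<x_0$. For $\xi=x\ge x_0$
put $z=z(x)=na(x)e^{-x}$. The inequality $(1+t)^{-1}\le t^{-\alpha}$ and
\eqref{eq:negative} give $\psi_n(X)\le Cg(x)\min\{z^{-1/4},z^{-3/4}\}$.
Therefore
\[
 n\,\E\psi_n(X)^2\le\frac Cn+
 C\int_{x_0}^\infty\eta(x)^\kappa\min\{z^{1/2},z^{-1/2}\}\,dx .
\]
Let $\ell=\log n$. On $[\ell/2,2\ell]$, $\eta(x)$ is comparable to
$\eta(\ell)$ and $z$ is comparable to $na(\ell)e^{-x}$, so this range
contributes $O(\eta(\ell)^\kappa)$. For $x_0\le x\le\ell/2$ we have
$z\ge n^{1/2-o(1)}$, and for $x\ge2\ell$ we have $z\le ne^{-x}$. These two
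ranges contribute at most $n^{-1/4+o(1)}$, which is negligible because
$\eta(\ell)\ge c\ell^{-2}$. Lemma~\ref{lem:rank} completes the proof.\qed

\subsection{The spiral with Gaussian norm}

We prove Theorem~\ref{thm:spiral}. Take $\eta(x)=1/(2x)$ and
$\xi=\norm G^2/2$. Then $R(\xi)=\norm G$ and
$\phi(\xi)=\frac34\norm G^{4/3}$, so $X$ is the rank-two key constructed
above. Averaging over $J$ gives $\E X^p\bar X^q=0$ when $0<|p-q|<M$, while
$\E X^p\bar X^p=\E\norm G^{2p}$. This proves the assertion about moments.

The density of $\phi(\xi)$ at $\phi(x)$ is $(2x)^{1/3}e^{-x}$. It is bounded
and unimodal, so it remains bounded after reduction modulo $2\pi$. The upper
bound follows from the proof of Theorem~\ref{thm:upper}. The same density is
bounded below on any one full turn outside the disc of radius $\lambda$,
which gives (A).

For the hardmax lower bound let $n$ be large, fix $\epsilon=1/(2M)$, and
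take distinct $j\le n/2<i,l$. With probability at least $c/n$, we have
$x=\xi_j\in[\ell,\ell+1]$ and all keys outside $\{i,l,j\}$ have $\xi<\ell$.
Put $\omega=(2x)^{-1/3}$. By (A), with conditional probability at least
$c\omega^2$, tokens $i$ and $l$ have norm at most $L$ and each points ahead
of $X_j$ by an angle in $[0,\epsilon\omega]$. Then $X_j$ is the longest key.

Let $\theta$ be one of these two angles. Another key, with parameter $x'<x$,
can match the score of $X_j$ in that row only if $x'\ge x\cos^2\theta$ and
its angle from the query is less than $\theta$. The first condition gives
\[
 0<s:=\phi(x)-\phi(x')\le2\omega\cdot x\epsilon^2\omega^2=\epsilon^2 .
\]
This key lags behind the query by $\theta+s$ modulo $2\pi/M$, and
$\theta+s\le\pi/M$. So its angle from the query is at least $\theta+s$,
contrary to the second condition. Both rows therefore select key $j$. Hence
$\E[w_{ij}w_{lj}]\ge c\,\ell^{-2/3}/n$, and \eqref{eq:risk} gives
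$\E P_n\ge c\,\ell^{-2/3}$.\qed

\subsection{Spheres and shells}

We prove Proposition~\ref{prop:shells}. If $X$ is uniform on the sphere,
then for each unit vector $y$ the variable $T_u(y)$, $u\sim\mu$, is uniform
on $[0,1]$. Thus $\psi_n(X)=\log(1+n)/n$, and Lemma~\ref{lem:rank} gives
part~1.

For part~2 let $N=\lfloor\sqrt\xi\rfloor$ and $X=\sqrt2(N+1)\Theta$. Then
$b_n\sim\sqrt{2\log n}$, and $p_j=\Pp(N=j)$ is comparable to $e^{-j^2}$. On
$\{N=j\}$, counting only keys on the same shell shows that $T_u(X)$ is at
least $p_j$ times a variable that is uniform on $[0,1]$ for $u\sim\mu$.
Hence $\psi_n(X)\le\min\{1,4(np_j)^{-3/4}\}$. At
$n=\lceil e^{k^2+k}\rceil$ we obtain
\[
 n\,\E\psi_n(X)^2\le16\sum_{j\le k}(np_j)^{-1/2}+ne^{-(k+1)^2}
 \le Ce^{-k/2}.
\]
Since $\sqrt{\log n}\le k+1$, Lemma~\ref{lem:rank} gives the claim.\qed

\end{document}
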